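# LOWER BOUNDS FOR DETERMINISTIC SEPARABLE APPROXIMATION METHODS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many separable approximations a deterministic method needs in order to minimize a 1-Lipschitz convex function over the unit ball of $\mathbf R^n$ to within $\epsilon$. The variables are divided into $p$ fixed blocks of equal size, and one approximation reveals the objective on all $p$ block subspaces through a chosen point. The case $p=n$ is the approximation of Feijoo and Meyer. Line searches are also allowed. For $p\ge 3200\ln n$ and $\sqrt{(\ln n)/n}\le\epsilon\le 1/32$, the number of approximations and searches required is $\Theta(p/\epsilon^2)$. The same holds for differentiable objectives if each approximation is sampled on a finite grid, however fine, and each search has a positive tolerance. With exact approximations of a differentiable objective the number is $\Theta(1/\epsilon^2)$, as it is with gradients alone.

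## 1. Introduction

This paper concerns the cost of solving

$$\min\ f(\mathbf x)\qquad s.t.\ \ \mathbf x\in F, \tag{P}$$

where $F$ is the Euclidean unit ball of $\mathbf R^n$, $n\ge2$, and $f$ is convex and 1-Lipschitz on $\mathbf R^n$. Let $n=pr$, and write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_p)$ with $\mathbf x_j\in\mathbf R^r$. Let $E_j$ be the subspace of vectors that vanish outside block $j$. The *separable approximation* centered at $\mathbf z$ is

$$s_{\mathbf z}(\mathbf x)=\sum_{j=1}^p\big[f(\mathbf z_1,\dots,\mathbf x_j,\dots,\mathbf z_p)-f(\mathbf z)\big].$$

Knowing $f(\mathbf z)$ and $s_{\mathbf z}$ amounts to knowing $f$ on the *cross* $Z(\mathbf z)=\bigcup_j(\mathbf z+E_j)$.

For $r=1$, the method of [Feijoo and Meyer, 84] interpolates $s_{\mathbf z}$ on a grid, minimizes the interpolant over the feasible set, and searches along the resulting direction. They prove convergence to the optimal value for differentiable $f$. Since the grid lies on $n$ lines, its size is not exponential in $n$. We ask how much dependence on $n$ must remain in the number of iterations of any method that uses such information.

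Methods may make two kinds of *query*, and we consider each in two models.

* **Exact model.** A *cross query* names $\mathbf z$ and returns the restriction of $f$ to $Z(\mathbf z)$. A *search* names a segment in $F$ and returns a minimizer of $f$ on it, with its value.
* **Grid model.** A cross query names $\mathbf z$ and a finite subset of $Z(\mathbf z)$, of any size, and returns the values of $f$ there. A search also names a tolerance $\tau>0$. It returns a point of the segment that is optimal to within $\tau$, with its value.

Each approximating problem of Feijoo and Meyer, including each repetition on a refined grid, is thus one cross query. The methods under study have the following form, with no limit on memory or computation.

**Algorithm 1.1:**

Step 1: *Choose a query as a function of all previous replies, and obtain its reply.*

Step 2: *Either return to Step 1, or stop and output a point $\hat{\mathbf x}\in F$ determined by the replies.*

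For a given model and class of objectives, let $N(\epsilon)$ be the least number of queries with which such a method can guarantee $f(\hat{\mathbf x})-\min_F f\le\epsilon$, whichever correct replies it receives. Put

$$\underline N=\min\{\epsilon^{-2},\ n/\ln n\},\qquad \overline N=\min\{\epsilon^{-2},\ n\ln(1/\epsilon)\}.$$

**Theorem 1.2.** *There are absolute constants $c_1,c_2>0$ such that the following hold whenever $p\ge3200\ln n$ and $0<\epsilon\le1/32$.*

(1) *For all 1-Lipschitz convex objectives, in either model, $c_1p\underline N\le N(\epsilon)\le c_2p\overline N$.*

(2) *For the differentiable ones, in the grid model, $c_1p\underline N\le N(\epsilon)\le c_2p\overline N$.*

(3) *For the differentiable ones, in the exact model, $c_1\underline N\le N(\epsilon)\le c_2\overline N$.*

The bounds match up to constants when $\epsilon\ge\sqrt{(\ln n)/n}$. In that range, and under the hypotheses of Feijoo and Meyer, replacing $s_{\mathbf z}$ by piecewise-linear interpolants costs a factor of order $n$, whatever rule selects the gridsizes. Dropping differentiability costs the same factor.

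The convergence theory of this type of method was extended in [Tseng, 91] and [Patriksson, 93]. The closest lower bounds concern queries that return a single function value. In that setting, [Kerger, 26] proves that deterministic methods need $\Omega(n^2/\ln n)$ queries at an accuracy of order $n^{-1/2}$, nearly matching [Protasov, 96]. For randomized methods, [Zhang, et al, 26] obtain $n\min\{\epsilon^{-2},n\}$ up to a logarithm; see also [Dorn, et al, 26]. Part (1) with $p=n$ shows that Kerger's bound survives when each value is replaced by the entire function on $n$ lines.

Lower bounds for finite batches of gradients appear in [Nemirovski, 94] and [Bubeck, et al, 19]. For batches of polynomial size they give $\epsilon^{-2}$ rounds as long as $\epsilon^{-2}$ is at most about $\sqrt n$. Our queries contain a continuum of points, and the blocks may have dimension of order $n/\ln n$.

We use a resisting oracle in the sense of [Nemirovski and Yudin, 83]. As in [Kerger, 26], it keeps large sets of possible slopes and trims them after each query. Here, however, the slopes come from a finite product set. The restriction of the objective to a cross is then certified by at most $2n$ new affine pieces. The main task is to show that all of these can be supplied while a suitable measure of uncertainty falls by only a constant factor.

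Section 2 develops that measure. Section 3 constructs the oracle and proves the lower bounds. Section 4 gives the methods behind the upper bounds. Three auxiliary proofs are left to the Appendix. We assume $p\ge3200\ln n$ throughout, so that in particular $n>2000$.

## 2. Sets of slopes

Let $A=\{\pm\mathbf e^1,\dots,\pm\mathbf e^r\}\subseteq\mathbf R^r$, where the $\mathbf e^i$ are the coordinate unit vectors, and let $\Omega=A^p\subseteq\mathbf R^n$. Every element of $\Omega$ has norm $\sqrt p$. A *letter* is a pair $(j,\mathbf a)$ with $1\le j\le p$ and $\mathbf a\in A$, so there are $2n$ letters. We say that $\mathbf g\in\Omega$ *uses* $(j,\mathbf a)$ if $\mathbf g_j=\mathbf a$.

For nonempty $C\subseteq\Omega$, let $k_j(C)$ be the number of letters of block $j$ used in $C$. The *weight* of $C$ is

$$w(C)=\frac{|C|}{\prod_j\omega(k_j(C))},\qquad\text{where }\ \omega(1)=\sqrt2,\quad \omega(k)=\sqrt{2rk}\ \ (2\le k\le 2r).$$

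Note that $w(\Omega)=1$. We call $C$ *reduced* if none of its nonempty subsets has larger weight. Every nonempty set contains a reduced set of at least the same weight, namely a subset of maximum weight. Passing to such a subset is akin to the density-restoring step of [Göös, et al, 17].

**Lemma 2.1.** *Let $\emptyset\ne C'\subseteq C$, $k_j=k_j(C)$ and $k_j'=k_j(C')$. Then*

(1) $\displaystyle \frac{w(C')}{w(C)}\ \ge\ \frac{|C'|}{|C|}\exp\Big(\sum_j\frac{k_j-k_j'}{2k_j}\Big)\ \ge\ \frac{|C'|}{|C|}$;

(2) *if $k_j'=1$, then* $\displaystyle \frac{w(C')}{w(C)}\ \ge\ \frac{|C'|}{|C|}\cdot\frac{k_j}{\sqrt2}$.

**Proof:** The ratio of the weights is $|C'|/|C|$ times the product of the factors

$$\frac{\omega(k_j)}{\omega(k_j')}\ \ge\ \sqrt{\frac{k_j}{k_j'}}\ \ge\ \exp\Big(\frac{k_j-k_j'}{2k_j}\Big)\ \ge\ 1 .$$

This gives (1). If $k'_j=1$, the $j$-th factor is at least $k_j/\sqrt2$ because $\omega(k_j)\ge k_j$. This gives (2). ∎

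The next notions are a version of the cores of a graph ([Seidman, 83]).

**Definition 2.2.** *Let positive quotas $\sigma_1,\dots,\sigma_p$ be given. A set $S\subseteq\Omega$ is thick if every letter $(j,\mathbf a)$ used in $S$ is used by at least $\sigma_j$ elements of $S$. A set is thin if it has no nonempty thick subset.*

**Lemma 2.3.** *Let $X\subseteq C\subseteq\Omega$ with $X$ thin.*

(1) *If all quotas equal $\sigma$, then $|X|\le2n\sigma$.*

(2) *If $C$ is reduced and $\sigma_j=|C|/(16k_j(C))$, then $|X|\le|C|/2$.*

**Proof:** In a nonempty thin set, some letter $(j,\mathbf a)$ is used by at least one element but by fewer than $\sigma_j$. Remove those elements. The rest is thin, so the step can be repeated, and no letter is chosen twice. This proves (1).

For (2), let $L$ be the sum of $1/k_j(C)$ over the letters chosen so far. Stop when nothing is left or when $L\ge3$. Then $L\le4$, so at most $L|C|/16\le|C|/4$ elements have been removed. If the remainder $X'$ is nonempty, then $L\ge3$ and $X'$ uses none of the chosen letters. Since $w(X')\le w(C)$, lemma 2.1(1) gives $|X'|\le e^{-3/2}|C|<|C|/4$. ∎

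The following lemma will provide the replies to cross queries.

**Lemma 2.4.** *Let $C\subseteq\Omega$, $\psi:C\to\mathbf R$ and quotas be given. There are levels $y(j,\mathbf a)\in\mathbf R\cup\{-\infty\}$ with these properties:*

(1) *the set $X=\{\mathbf g\in C\mid \psi(\mathbf g)>y(j,\mathbf g_j)\text{ for some }j\}$ is thin;*

(2) *if $y(j,\mathbf a)$ is finite, there is $W\subseteq C$ with $|W|\ge\sigma_j$ such that every $\mathbf g\in W$ satisfies*

$$\mathbf g_j=\mathbf a,\qquad \psi(\mathbf g)\ge y(j,\mathbf a),\qquad y(i,\mathbf g_i)\ge y(j,\mathbf a)\ \text{ for all } i .$$

**Proof:** Let $y(j,\mathbf a)$ be the maximum of $\min_S\psi$ over the thick sets $S\subseteq C$ in which $(j,\mathbf a)$ is used, or $-\infty$ if there is none.

If $S\subseteq C$ is nonempty and thick, and $\mathbf g$ minimizes $\psi$ on $S$, then $y(j,\mathbf g_j)\ge\psi(\mathbf g)$ for all $j$. Hence $S\not\subseteq X$, which proves (1).

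For (2), take a set $S$ attaining $y(j,\mathbf a)$ and let $W=\{\mathbf g\in S\mid\mathbf g_j=\mathbf a\}$. The last inequality holds because $S$ also competes in the definition of $y(i,\mathbf g_i)$. ∎

Finally, we need two facts about random elements of $\Omega$.

**Lemma 2.5.**

(1) *Let $w(C)\ge e^{-p/400}$, and let $\mathbf u$ be uniform on $\Omega$. With probability at least $1-n^{-5}$, some $\mathbf g\in C$ has $\mathbf g\cdot\mathbf u\ge3p/4$.*

(2) *Let $\mathbf g\in\Omega$, and let $\mathbf V$ be a sum of at most $n/(320\ln n)$ independent uniform elements of $\Omega$. With probability at least $1-n^{-5}$, we have $\mathbf g\cdot\mathbf V\ge-p/4$.*

The proof is given in the Appendix.

## 3. The resisting oracle and the lower bounds

Fix an integer $m$ with $1\le m\le n/(320\ln n)$, and set

$$K=\Big\lfloor\frac p{3200}\Big\rfloor,\qquad\gamma=\frac1{2\sqrt p},\qquad\beta=\frac1{16\sqrt m},\qquad\rho(\mathbf x)=\beta\sqrt{1+\|\mathbf x\|^2}.$$

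The objective will be $h+\rho$, where $h$ is a maximum of finitely many $\frac12$-Lipschitz affine functions. Such an objective is 1-Lipschitz and strictly convex, so exact searches have unique replies.

The *pencil* with *apex* $(\mathbf z,y)$ and *slope set* $C\subseteq\Omega$ is the family of affine functions

$$\mathbf x\mapsto y+\gamma\,\mathbf g\cdot(\mathbf x-\mathbf z),\qquad\mathbf g\in C .$$

Its weight is $w(C)$. To *lower* a function is to subtract a nonnegative constant from it. The oracle maintains:

* a finite set of *fixed* affine functions, initially just the constant $-1$, whose maximum is denoted by $\phi$;
* one pencil called the *reserve*, initially with apex $(\mathbf 0,0)$ and slope set $\Omega$;
* finitely many nonempty *active* pencils, initially none.

A *completion* is the maximum of $\phi$ and any collection of members of these pencils that includes at least one member of each active pencil. A reply is *secure* if it is correct for $h+\rho$ for every completion $h$.

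**Lemma 3.1.** *A secure reply remains secure after each of the following operations:*

(a) *deleting members of pencils, provided that no active pencil becomes empty;*

(b) *creating an active pencil whose members are lowered copies of members of an existing pencil;*

(c) *fixing one member of an active pencil and discarding that pencil;*

(d) *lowering all members of the reserve by the same constant.*

**Proof:** After (a) or (c), every completion was already a completion. After (b) or (d), a completion $h$ lies between two earlier ones: drop the lowered functions to get $h_1\le h$, and restore them to their former heights to get $h_2\ge h$. A reply asserts only some values of the objective and, for a search, a lower bound on a segment. If these assertions hold for $h_1+\rho$ and $h_2+\rho$, they hold for $h+\rho$. ∎

The central step is that a query reduces weights by at most a constant factor.

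**Lemma 3.2.** *Suppose that all active pencils have weight at least $w_0$, where $0<w_0\le n^{-4}$. For any query of the exact model, the oracle can choose a reply and apply operations (a) and (b) so that:*

(1) *the reply is secure;*

(2) *all active pencils have weight at least $w_0/23$;*

(3) *at most $2n$ pencils are created, and the reserve loses at most $2n^{-3}|\Omega|$ members.*

**Proof:** First replace the slope set of each active pencil by a reduced subset of at least the same weight.

*Cross query at $\mathbf z$.* Apply lemma 2.4 to each pencil $P$, taking $\psi(\mathbf g)$ to be the value at $\mathbf z$ of the member indexed by $\mathbf g$. Use the quotas $|C|/(16k_j(C))$ for an active pencil with slope set $C$, and the quotas $n^{-4}|\Omega|$ for the reserve. Denote the resulting levels and thin set by $y_P$ and $X_P$, and let $Y(j,\mathbf a)=\max_P y_P(j,\mathbf a)$. Reply that the objective is $h+\rho$ with

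$$h(\mathbf x)=\max\Big\{\phi(\mathbf x),\ \max_{\mathbf a\in A}\big[Y(j,\mathbf a)+\gamma\,\mathbf a\cdot(\mathbf x_j-\mathbf z_j)\big]\Big\}\quad\text{for }\mathbf x\in\mathbf z+E_j. \tag{1}$$

For each letter with $Y(j,\mathbf a)$ finite, choose one pencil attaining this maximum and take its set $W$ from lemma 2.4(2). Create an active pencil with apex $(\mathbf z,Y(j,\mathbf a))$ and slope set $W$. This is operation (b), since $\psi\ge Y(j,\mathbf a)$ on $W$. Then delete $X_P$ from each old pencil $P$.

A member with index $\mathbf g$ and value $v$ at $\mathbf z$ equals $v+\gamma\,\mathbf g_i\cdot(\mathbf x_i-\mathbf z_i)$ on $\mathbf z+E_i$. Every member now present has $v\le Y(i,\mathbf g_i)$ for all $i$. For old members this follows from the deletion, and for new ones from the last inequality of lemma 2.4(2). So no completion exceeds the right side of (1). Conversely, on $\mathbf z+E_j$ every member of the pencil created for $(j,\mathbf a)$ coincides with the term indexed by $\mathbf a$ in (1). The reply is therefore secure.

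By lemma 2.3, the reserve loses at most $2n^{-3}|\Omega|$ members, and each old active pencil keeps at least half of its members. By lemma 2.1(1), such a pencil keeps at least half of its weight, and a pencil created from the reserve has weight at least $n^{-4}$. By lemma 2.1(2), a pencil created from an active one has weight at least $w_0/(16\sqrt2)>w_0/23$.

*Search on the segment $\mathbf x(\theta)=\mathbf z+\theta\mathbf d$, $0\le\theta\le1$.* Put $\sigma_P=|C|/4$ for an active pencil with slope set $C$, and $\sigma_P=n^{-4}|\Omega|$ for the reserve. Let $y_P(\theta)$ be the $\lceil2\sigma_P\rceil$-th largest of the values at $\mathbf x(\theta)$ of the members of $P$, counted with multiplicity, or $-\infty$ if there are too few members. The function

$$Y(\theta)=\max\big\{\phi(\mathbf x(\theta)),\ \max_Py_P(\theta)\big\}$$

is finite and continuous.

Call an affine function $\ell$ *rising* at $\theta$ if $\ell(\mathbf x(\theta))\ge Y(\theta)$ and $\frac{d}{d\theta}(\ell+\rho)(\mathbf x(\theta))\ge0$. Define *falling* by reversing the second inequality. Let $T^+$ be the set of $\theta\in[0,1]$ at which either a fixed function is rising or at least $\sigma_P$ members of some pencil $P$ are rising. Define $T^-$ likewise with falling functions.

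Both sets are closed, and by the definition of $Y$ they cover $[0,1]$. Since the interval is connected, there is a point

$$\theta^*\in(T^+\cup\{1\})\cap(T^-\cup\{0\}).$$

Reply with $\mathbf x(\theta^*)$ and the value $Y(\theta^*)+\rho(\mathbf x(\theta^*))$. If $\theta^*$ belongs to $T^+$ on account of a pencil, create an active pencil with apex $(\mathbf x(\theta^*),Y(\theta^*))$ from the rising members of one such pencil. Do the same for $T^-$. Then delete all members whose value at $\mathbf x(\theta^*)$ exceeds $Y(\theta^*)$.

Every completion $h$ now has $h(\mathbf x(\theta^*))=Y(\theta^*)$. If $\theta^*<1$, it has a rising affine minorant $\ell$ with this value at $\mathbf x(\theta^*)$. Since $\ell+\rho$ is convex, no $\theta>\theta^*$ gives a smaller objective value. The case $\theta^*>0$ is symmetric, so the reply is secure.

Each old pencil loses fewer than $2\sigma_P$ members, and a pencil created from $P$ has at least $\sigma_P$ members. This gives (3), and (2) follows from lemma 2.1(1). ∎

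We can now prove the bound for general convex objectives.

**Theorem 3.3.** *For every deterministic method that makes fewer than $mK$ queries in the exact model, there is a strictly convex 1-Lipschitz objective on which its error exceeds $1/(32\sqrt m)$.*

**Proof:** Append cross queries centered at the output $\hat{\mathbf x}$ until there are exactly $mK$ queries. Divide them into $m$ phases of length $K$. Let $\mathbf u^1,\dots,\mathbf u^m$ be independent and uniform on $\Omega$, and put $\mathbf U^t=\mathbf u^1+\dots+\mathbf u^t$, with $\mathbf U^0=\mathbf 0$.

The oracle answers by lemma 3.2, making all choices by fixed rules. At the end of phase $t$ it does two things:

* from each active pencil it fixes a member whose index $\mathbf g$ maximizes $\mathbf g\cdot\mathbf u^t$, and discards the pencil;
* it deletes from the reserve all $\mathbf g$ with $\mathbf g\cdot\mathbf U^t<-p/4$.

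Let $h$ be the final $\phi$. By lemma 3.1, all replies are correct for $f=h+\rho$.

Each phase begins without active pencils. Just before the end of phase $t$ there are thus at most $2nK$ of them. They are determined by $\mathbf u^1,\dots,\mathbf u^{t-1}$, and their weights are at least

$$n^{-4}\,23^{-K}\ \ge\ e^{-p/800}e^{-4K}\ \ge\ e^{-p/400}.$$

Note that $2nKm\le n^3$, and consider the following events.

(i) Some $\mathbf g$ fixed in some phase $t$ has $\mathbf g\cdot\mathbf u^t<3p/4$. Conditioning on $\mathbf u^1,\dots,\mathbf u^{t-1}$ and using lemma 2.5(1), we find that this has probability at most $n^{-2}$.

(ii) Some $\mathbf g$ fixed in some phase $t$ has $\mathbf g\cdot(\mathbf U^m-\mathbf U^t)<-p/4$. Conditioning on $\mathbf u^1,\dots,\mathbf u^t$ and using lemma 2.5(2), we find that this has probability at most $n^{-2}$.

(iii) More than a quarter of all $\mathbf g\in\Omega$ have $\mathbf g\cdot\mathbf U^t<-p/4$ for some $t$. By lemma 2.5(2) and Markov's inequality, this has probability at most $4mn^{-5}$.

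(iv) $\|\mathbf U^m\|^2>4mp$. The mean of $\|\mathbf U^m\|^2$ is $mp$, so this has probability at most $1/4$.

These probabilities sum to less than 1. Choose the $\mathbf u^t$ so that none of the events occurs.

The final reserve contains at least $(\frac34-\frac1n)|\Omega|>\frac12|\Omega|$ indices, and hence a pair $\mathbf g,-\mathbf g$. Including these two members in the maximum defining $h$ gives another completion. That completion has the same value as $h$ at the queried center $\hat{\mathbf x}$. Therefore

$$h(\hat{\mathbf x})\ge\gamma\,|\mathbf g\cdot\hat{\mathbf x}|\ge0. \tag{2}$$

On the other hand, a function fixed in phase $t$ is a lowered copy of some $\gamma\,\mathbf g\cdot\mathbf x$ that was in the reserve when the phase began. For its index,

$$\mathbf g\cdot\mathbf U^m=\mathbf g\cdot\mathbf U^{t-1}+\mathbf g\cdot\mathbf u^t+\mathbf g\cdot(\mathbf U^m-\mathbf U^t)\ \ge\ -\frac p4+\frac{3p}4-\frac p4=\frac p4 .$$

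The point $\mathbf x^*=-\mathbf U^m/(2\sqrt{mp})$ belongs to $F$, and

$$h(\mathbf x^*)\le\max\Big\{-1,\ -\frac{\gamma p}{8\sqrt{mp}}\Big\}=-\beta. \tag{3}$$

Since $\beta\le\rho\le\sqrt2\beta$ on $F$, inequalities (2) and (3) give $f(\hat{\mathbf x})-f(\mathbf x^*)\ge(2-\sqrt2)\beta>\beta/2$. ∎

A finite grid cannot distinguish this objective from a smooth one.

**Lemma 3.4.** *Let $f_0$ be strictly convex and 1-Lipschitz, let $Q\subseteq\mathbf R^n$ be finite, and let $\tau>0$. There is a convex 1-Lipschitz $C^\infty$ function $f$ with $f=f_0$ on $Q$ and $|f-f_0|\le\tau$ on $F$.*

The proof is given in the Appendix.

**Theorem 3.5.** *For every deterministic method that makes fewer than $mK$ queries in the grid model, there are a convex 1-Lipschitz $C^\infty$ objective and correct replies for which its error exceeds $1/(32\sqrt m)$.*

**Proof:** Run the oracle of theorem 3.3, but pass on only the requested values of each cross. Let $f_0$ be the resulting objective. Apply lemma 3.4, with $\tau$ no larger than any tolerance used, and with $Q$ consisting of all grid points, all points returned by searches, $\hat{\mathbf x}$ and $\mathbf x^*$.

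All reported values are correct for $f$. If a search returned $\mathbf x$, then $f(\mathbf x)=f_0(\mathbf x)\le f_0(\mathbf x')\le f(\mathbf x')+\tau$ for every $\mathbf x'$ on its segment, so that reply is also correct. The same argument applies to each initial part of the run, so the method need only be defined for smooth objectives. Finally, $f(\hat{\mathbf x})-f(\mathbf x^*)=f_0(\hat{\mathbf x})-f_0(\mathbf x^*)$. ∎

An exact cross of a differentiable function does reveal a gradient, so in that case we use phases of length one. We combine them with small offsets and local smoothing, in the manner of [Guzmán and Nemirovski, 15].

**Theorem 3.6.** *For every deterministic method that makes fewer than $m$ queries in the exact model, there is a convex 1-Lipschitz $C^\infty$ objective on which its error exceeds $1/(32\sqrt m)$.*

**Proof:** Let $\mu=\beta/(50m)$. A bar will denote convolution with a fixed smooth probability density supported in the ball of radius $\nu$ about $\mathbf 0$. Every $\frac12$-Lipschitz convex $\phi$ satisfies $|\bar\phi-\phi|\le\nu/2$, and $\rho$ is strongly convex on $F$. We may therefore choose $\nu\le\mu/2$ so small that, for every such $\phi$ and every segment in $F$, the minimizers of $\phi+\rho$ and $\bar\phi+\rho$ are at most $\mu/2$ apart.

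Follow the proof of theorem 3.3 with one query per phase, but withhold the reply of lemma 3.2. Instead, end phase $t$, and let $\phi_t$ be the maximum of the functions fixed so far. Then lower the reserve by $\mu$, and give the method the reply for $\bar\phi_t+\rho$. We claim that these replies are correct for $f=\bar h+\rho$, where $h=\phi_m$.

Let $Z_t$ be the cross queried in phase $t$ or, for a search, the point in the withheld reply. Since the withheld reply is secure, the reserve is at most $\phi_t$ on $Z_t$ just before it is lowered. Every function fixed later is thus at most $\phi_t-\mu$ on $Z_t$, and so at most $\phi_t$ within distance $\mu$ of $Z_t$. It follows that $\bar h=\bar\phi_t$ within distance $\mu/2$ of $Z_t$. This neighborhood contains every point whose value was reported in phase $t$. Also $\bar h\ge\bar\phi_t$ everywhere, which proves the claim. The same argument shows that the first $t$ replies are correct for $\bar\phi_t+\rho$.

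The active pencils of phase $t$ still depend only on $\mathbf u^1,\dots,\mathbf u^{t-1}$, so events (i)–(iv) can be avoided as before. Inequality (3) is unchanged, and (2) becomes $h(\hat{\mathbf x})\ge-m\mu$. The error is at least $(2-\sqrt2)\beta-m\mu-\nu>\beta/2$. ∎

The lower bounds of theorem 1.2 follow from theorems 3.3, 3.5 and 3.6 on taking

$$m=\Big\lfloor\min\Big\{\frac1{(32\epsilon)^2},\ \frac n{320\ln n}\Big\}\Big\rfloor\ \ge1 .$$

## 4. Methods for the upper bounds

It remains to show that $p$ grid queries can replace a subgradient. The procedure below looks for a grid point at which adjacent secant slopes nearly agree, and then treats the next block on a much smaller scale. A related averaging argument is used with random points in [Lee, et al, 18], and the nesting of scales recalls the lexicographic derivatives of [Nesterov, 05]. In this section $\mathbf e^i$ is a coordinate unit vector of $\mathbf R^n$.

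**Procedure $\mathcal G(\mathbf z)$:**

Step 0: *Let $\mathbf z^0=\mathbf z$, $\eta_0=\epsilon/8$, $\delta=\epsilon/(8\sqrt n)$, $M=\lceil4r/\delta\rceil$ and $j\leftarrow1$.*

Step 1: *Let $\lambda_j=\eta_{j-1}/((M+1)\sqrt r)$. Query the grid obtained by adding $\lambda_j\{0,\dots,M+1\}^r$ to block $j$ of $\mathbf z^{j-1}$. For each of its $M^r$ interior points $\mathbf x$ and each coordinate $i$ of the block, compute*

$$c_i^{\pm}(\mathbf x)=\pm\big[f(\mathbf x\pm\lambda_j\mathbf e^i)-f(\mathbf x)\big]/\lambda_j .$$

Step 2: *Let $\mathbf z^j$ be an interior point minimizing $\sum_i(c_i^+-c_i^-)$. Set $v_i=c_i^+(\mathbf z^j)$ for $i$ in the block, and $\eta_j=\lambda_j\delta/4$. If $j=p$, return $\mathbf v$. Otherwise increase $j$ by one and repeat from Step 1.*

**Lemma 4.1.** *For $\mathbf z\in F$, the vector returned satisfies $\|\mathbf v\|\le2$ and*

$$f(\mathbf x)\ge f(\mathbf z)+\mathbf v\cdot(\mathbf x-\mathbf z)-\epsilon/2\qquad\text{for all }\mathbf x\in F. \tag{4}$$

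**Proof:** The differences $c_i^+-c_i^-$ are nonnegative. Along a grid line in direction $i$, their sum telescopes and is at most 2. Averaging over the interior points shows that $\sum_i(c_i^+-c_i^-)\le2r/M\le\delta/2$ at $\mathbf z^j$.

Since $\|\mathbf z^j-\mathbf z^{j-1}\|+\eta_j\le\eta_{j-1}$, we have $\|\mathbf z^p-\mathbf z^j\|\le\eta_j$ for $0\le j\le p$. Let $\mathbf g\in\partial f(\mathbf z^p)$. For $i$ in block $j$, convexity and the Lipschitz condition give

$$g_i\le\frac{f(\mathbf z^p+\lambda_j\mathbf e^i)-f(\mathbf z^p)}{\lambda_j}\le c_i^+(\mathbf z^j)+\frac{2\eta_j}{\lambda_j}=c_i^+(\mathbf z^j)+\frac\delta2 .$$

Similarly $g_i\ge c_i^-(\mathbf z^j)-\delta/2$. Hence $\|\mathbf g-\mathbf v\|\le\delta\sqrt n=\epsilon/8$, and $\|\mathbf v\|\le2$. Finally,

$$f(\mathbf x)\ge f(\mathbf z^p)+\mathbf g\cdot(\mathbf x-\mathbf z^p)\ge f(\mathbf z)+\mathbf g\cdot(\mathbf x-\mathbf z)-2\eta_0,$$

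and (4) follows from $\|\mathbf x-\mathbf z\|\le2$. ∎

**Theorem 4.2.** *Let $I=\min\{\lceil16/\epsilon^2\rceil,\ \lceil3n\ln(4/\epsilon)\rceil\}$. In either model, $pI$ queries suffice to solve (P) to within $\epsilon$. For differentiable objectives in the exact model, $I$ queries suffice.*

**Proof:** In $p$ queries, $\mathcal G(\mathbf z)$ gives $f(\mathbf z)$ and a vector satisfying lemma 4.1. For differentiable $f$, one exact cross query gives the same, with $\mathbf v=\nabla f(\mathbf z)$. We supply these vectors to two classical methods.

If $I=\lceil16/\epsilon^2\rceil$, start from $\mathbf x^1=\mathbf 0$ and let $\mathbf x^{i+1}$ be the projection of $\mathbf x^i-\mathbf v^i/(2\sqrt I)$ on $F$. Expanding $\|\mathbf x^{i+1}-\mathbf x\|^2$ and summing yields $\sum_{i\le I}\mathbf v^i\cdot(\mathbf x^i-\mathbf x)\le2\sqrt I$ for all $\mathbf x\in F$. By (4), the average of the $\mathbf x^i$ has error at most $2/\sqrt I+\epsilon/2\le\epsilon$.

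Otherwise, start with the body $F$. Let $\mathbf x^i$ be the centroid of the current body, and discard the points with $\mathbf v^i\cdot(\mathbf x-\mathbf x^i)>0$. If $\mathbf v^i=\mathbf 0$, then (4) allows us to stop. Each cut retains at most a fraction $1-1/e$ of the volume ([Grünbaum, 60]), so less than a fraction $(\epsilon/4)^n$ remains after $I$ cuts. Let $\mathbf x^\circ$ solve (P). Some point $\mathbf x$ of $\mathbf x^\circ+\frac\epsilon4(F-\mathbf x^\circ)$ has then been discarded, say at step $i$. By (4), $f(\mathbf x^i)\le f(\mathbf x)+\epsilon/2\le f(\mathbf x^\circ)+\epsilon$, so it suffices to output the best centroid. ∎

This completes the proof of theorem 1.2. Procedure $\mathcal G$ inspects only one block per query and makes no searches. In the range where the bounds in parts (1) and (2) match, the other $p-1$ blocks and the searches therefore save at most a constant factor in the worst case.

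Determinism is essential to part (1). A center drawn uniformly from a small ball is almost surely a point of differentiability, so one exact cross query there supplies (4). Part (2) concerns a class with no uniform bound on curvature, which is the class assumed by Feijoo and Meyer. Our proof does not treat $p<3200\ln n$, or partitions into blocks that change between queries. For $\epsilon<\sqrt{(\ln n)/n}$ it leaves a gap of at most order $\ln n\,\ln(1/\epsilon)$.

## Appendix

We use the following inequality of [McDiarmid, 89]. Let $D$ be a function of $p$ independent random variables that changes by at most 1 when one variable is changed. Then, for $t\ge0$, each of the events $D\ge\mathbf ED+t$ and $D\le\mathbf ED-t$ has probability at most $e^{-2t^2/p}$.

**Proof of lemma 2.5:** For (1), let $J=\{j\mid k_j(C)=1\}$ and $\pi=|C|/(2r)^{p-|J|}\le1$. Since $|C|\le\prod_{j\notin J}k_j(C)$,

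$$e^{-p/200}\le w(C)^2=\frac{|C|^2}{2^{|J|}\prod_{j\notin J}2r\,k_j(C)}\le2^{-|J|}\pi .$$

Thus $|J|\le p/100$ and $\pi\ge e^{-p/200}$.

Let $D$ be the minimum, over $\mathbf g\in C$, of the number of blocks $j\notin J$ with $\mathbf g_j\ne\mathbf u_j$. The event $D=0$ has probability $\pi$, so the lower tail bound forces $\mathbf ED\le p/20$. By the upper tail bound, $D\le p/10$ except with probability at most $e^{-p/200}\le n^{-5}$. When $D\le p/10$, some $\mathbf g\in C$ has

$$\mathbf g\cdot\mathbf u\ge p-2\Big(\frac p{10}+\frac p{100}\Big)>\frac{3p}4 .$$

For (2), let $\mathbf V$ have $l\ge1$ summands, the case $l=0$ being trivial. Then $\mathbf g\cdot\mathbf V$ is a sum of $lp$ independent variables. Each takes the values $1$ and $-1$ with probability $1/(2r)$ apiece and is otherwise 0. For $|s|\le1$, its moment generating function is $1+(\cosh s-1)/r\le e^{s^2/r}$. With $s=\min\{1,r/(8l)\}$, Markov's inequality bounds the probability of $\mathbf g\cdot\mathbf V<-p/4$ by

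$$\exp\Big(-\frac{sp}4+\frac{lps^2}r\Big)\le e^{-sp/8}=\max\{e^{-p/8},\ e^{-n/(64l)}\}\le n^{-5}.\qquad∎$$

**Proof of lemma 3.4:** Enlarge $Q$, keeping it finite, so that every point of $F$ is within $\tau/2$ of $Q$. Choose a supporting affine function of $f_0$ at each point of $Q$, and let $f_1$ be their maximum. By strict convexity, each of these functions is strictly below $f_0$ at the other points of $Q$. So $f_1$ is affine near every point of $Q$ and agrees with $f_0$ at that point.

Let $f$ be the convolution of $f_1$ with an even smooth probability density of sufficiently small support. Then $f$ is convex, 1-Lipschitz and $C^\infty$, and $f=f_0$ on $Q$. Since both functions are 1-Lipschitz, they differ by at most $\tau$ on $F$. ∎
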